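\documentclass[11pt,reqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{THEOREM}[section]
\newtheorem{lemma}{LEMMA}[section]
\newtheorem{remark}{REMARK}[section]

\newcommand{\hb}{\hat{\beta}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\law}{\xrightarrow{d}}

\begin{document}

\title{A level set proof of the likelihood ratio limit for monotone baseline hazard functions in the Cox model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nane showed that the likelihood ratio statistic for the value of a monotone baseline hazard in the Cox model converges to the distribution of Banerjee and Wellner. We give a short proof of this theorem. Maximizing the likelihood one level set at a time expresses the statistic exactly as an integral of the gap between two one-sided minima of a cumulative sum process. The limit variable satisfies the same formula, with Brownian motion plus a parabola in place of that process. The theorem then follows from the martingale central limit theorem and Doob's inequality, without expanding the likelihood and without asymptotic theory for the monotone estimators. One argument covers nondecreasing and nonincreasing hazards, and differentiability is needed only at the point of interest.
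\end{abstract}

\section{Introduction}

The proportional hazards model of Cox~\cite{cox} describes a lifetime distribution by a vector of regression coefficients and a baseline hazard function $\lambda_0$. When $\lambda_0$ is known to be monotone, it can be estimated by maximum likelihood without a tuning parameter. Lopuha\"a and Nane~\cite{LN} studied this estimator and found its limit distribution at a fixed point $x_0$. That limit involves the unknown derivative $\lambda_0'(x_0)$, which makes it awkward to use for inference.

The likelihood ratio test of $H_0:\lambda_0(x_0)=\theta_0$ avoids this problem. For current status data, Banerjee and Wellner~\cite{BW} discovered that the analogous statistic has a limit $\D$ that is free of parameters. Banerjee obtained the same limit for monotone response models~\cite{B07} and for hazard functions without covariates~\cite{B08}, and Nane~\cite{nane} established it in the Cox model.

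The proof in~\cite{nane} follows the plan of~\cite{BW}. The constrained and unconstrained estimators are characterized through Karush--Kuhn--Tucker conditions. Their joint convergence as local processes is derived from argmin theorems and several lemmas of~\cite{LN}, and the set on which they differ is localized. Finally, the loglikelihood is expanded, the terms are summed over blocks of constancy, and the remainders are bounded. Groeneboom and Jongbloed~\cite{GJ} gave a second proof for current status data, and treated monotone densities, by characterizing the constrained estimator with a Lagrange multiplier. Their argument also ends with a quadratic expansion and the joint convergence of the two estimators.

The proof in this paper needs none of these steps. It rests on the identity
\[
\log\xi_n(\theta_0)=\int_0^{\theta_0}\gamma_n(s)^-\,\frac{\mathrm{d}s}{s}+\int_{\theta_0}^\infty\gamma_n(s)^+\,\frac{\mathrm{d}s}{s},
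\]
in which $\xi_n(\theta_0)$ is the likelihood ratio and $\gamma_n(s)$ is the difference between the minimum values of a cumulative sum process on the two sides of $x_0$. The value of a minimum, unlike its location, is a Lipschitz function of the path. Hence it suffices to show that the process converges on compact intervals and is positive far from the origin. We obtain both facts from the standard counting process martingale. No result of the papers mentioned above is used.

Several of the underlying ideas are known. Solving an isotonic problem level by level is the method of Jordan, M\"uhlemann and Ziegel~\cite{JMZ}, who build on the mixture representations of Ehm et al.~\cite{EGJK}; see also Polonik~\cite{polonik}. The process that we minimize is the one whose argmin is Groeneboom's inverse process~\cite{G85}. The multiplier defined by equation~(2.4) of~\cite{GJ} is, up to sign and normalization, the current status counterpart of the single value $\gamma_n(\theta_0)$. What we add is that integrating $\gamma_n$ over the levels gives the statistic exactly, that $\D$ has the same form, and that the limit theorem follows directly. We are not aware of an earlier proof along these lines.

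Section~\ref{sec:def} sets out the model and the standard facts that we use. Section~\ref{sec:lr} contains the two integral formulas, both of which hold path by path. The limit theorem is proved in Section~\ref{sec:limit}, and Section~\ref{sec:ci} notes a consequence for confidence intervals.

\section{Definitions and assumptions}
\label{sec:def}

We observe $n\geq2$ independent copies $(T_i,\Delta_i,Z_i)$ of $(T,\Delta,Z)$, where $T=\min(X,C)$ and $\Delta=1\{X\leq C\}$. Given the covariate $Z\in\R^p$, the event time $X$ and the censoring time $C$ are independent, nonnegative and absolutely continuous, and $X$ has hazard function $\lambda_0(x)\e^{\beta_0'Z}$. Write $T_{(1)}<\dots<T_{(n)}$ for the ordered follow-up times, $\Lambda_0(x)=\int_0^x\lambda_0(u)\dd u$, and $y^\pm=\max(\pm y,0)$. The standing assumptions are those of~\cite{nane}.
\begin{description}
\item[(A1)] The upper end points $\tau_F,\tau_G,\tau_H$ of the supports of $X,C,T$ satisfy $\tau_H=\tau_G<\tau_F\leq\infty$.
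\item[(A2)] For some $\varepsilon>0$, we have $\sup_{|\beta-\beta_0|\leq\varepsilon}\E\big[|Z|^2\e^{2\beta'Z}\big]<\infty$.
\end{description}
Put $\tau=\tau_H$. By (A1), $\tau$ and $\Lambda_0(\tau)$ are finite. By (A2), $\E\,\e^{\beta'Z}<\infty$ for $|\beta-\beta_0|\leq\varepsilon$. Summing over the $2p$ points at distance $\varepsilon$ from $\beta_0$ in the coordinate directions gives
\begin{equation}
\label{eq:moment}
\E\,\e^{\beta_0'Z+\rho|Z|}<\infty,\qquad \rho=\varepsilon/\sqrt p.
\end{equation}

Let $\hb$ be the maximum partial likelihood estimator. As in~\cite{nane}, it is understood to be well defined, that is, to exist and be unique with probability tending to one. We need only its classical rate of convergence~\cite{tsiatis,AG},
\begin{equation}
\label{eq:beta}
\hb-\beta_0=O_p(n^{-1/2}).
\end{equation}
Published versions of~\eqref{eq:beta} differ in their conditions at $\tau$, so the appendix recalls the usual proof under (A1) and (A2).

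Define
\[
\Phi_n(\beta,x)=\frac1n\sum_{i=1}^n1\{T_i\geq x\}\e^{\beta'Z_i},
\qquad
\Phi(x)=\E\big[1\{T\geq x\}\e^{\beta_0'Z}\big].
\]
The function $\Phi$ is bounded, continuous, and positive on $[0,\tau)$. Moreover,
\begin{equation}
\label{eq:Phi}
\sup_x|\Phi_n(\beta_0,x)-\Phi(x)|=o_p(1),
\qquad
\sup_x|\Phi_n(\hb,x)-\Phi_n(\beta_0,x)|=O_p(n^{-1/2}).
\end{equation}
The first statement follows from the law of large numbers and monotonicity in $x$, as in the Glivenko--Cantelli theorem. The second follows from~\eqref{eq:moment} and~\eqref{eq:beta}, since for $|\hb-\beta_0|\leq\rho/2$ the supremum is at most $|\hb-\beta_0|\,n^{-1}\sum_i|Z_i|\e^{\beta_0'Z_i+\rho|Z_i|/2}$.

We use two textbook facts from~\cite[Chapters II and III]{ABGK}. First,
\begin{equation}
\label{eq:M}
M(x)=\sum_{i=1}^n\Delta_i1\{T_i\leq x\}-n\int_0^x\lambda_0(u)\Phi_n(\beta_0,u)\dd u,\qquad 0\leq x\leq\tau,
\end{equation}
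is a square integrable martingale with predictable variation $n\int_0^x\lambda_0(u)\Phi_n(\beta_0,u)\dd u$. In particular, $H^{uc}(x)=\PP(T\leq x,\Delta=1)$ has density $\lambda_0\Phi$, and $\E M(x)^2=nH^{uc}(x)$.

The second fact is Rebolledo's martingale central limit theorem~\cite[Theorem II.5.1]{ABGK}. Consider a sequence of square integrable martingales on $[t_0,t_1]$ that start at zero and whose jumps are bounded by constants tending to zero. If their predictable variations at each $t$ converge in probability to $t-t_0$, then they converge weakly to a standard Brownian motion started at time $t_0$. Since the limit is continuous, the continuous mapping theorem applies to measurable functionals that are continuous for the supremum norm.

\section{The likelihood ratio method and the characterization of the statistic}
\label{sec:lr}

Fix $x_0\in(0,\tau)$. We work on the almost sure event that $0,x_0,\tau,T_1,\dots,T_n$ are distinct. Let $\sigma=1$ in the nondecreasing problem and $\sigma=-1$ in the nonincreasing problem, and let $\cM$ be the class of functions $\lambda:[0,\tau]\to[0,\infty)$ for which $\sigma\lambda$ is nondecreasing.

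With $\hb$ substituted for $\beta$, and up to terms free of $\lambda$, the loglikelihood is
\[
\ell(\lambda)=\int\log\lambda\dd N-\int\lambda\dd R.
\]
Here $N$ puts unit mass at each uncensored $T_i$, and $R$ is the measure on $[0,\tau]$ with density $n\Phi_n(\hb,\cdot)$. If $\sigma=1$, the value $\lambda(T_{(n)})$ can be raised at no cost, and the term $\Delta_{(n)}\log\lambda(T_{(n)})$ is left out of the likelihood, as in~\cite{LN,nane}. In that case, therefore, $N$ has no mass at $T_{(n)}$. The statistic of~\cite{nane} for testing $\lambda_0(x_0)=\theta$, where $\theta>0$, is $2\log\xi_n(\theta)$, with
\begin{equation}
\label{eq:LR}
\log\xi_n(\theta)=\sup_{\lambda\in\cM}\ell(\lambda)-\sup_{\lambda\in\cM,\ \lambda(x_0)=\theta}\ell(\lambda).
\end{equation}
Both suprema are finite. Indeed, let $y$ be the largest value of $\lambda$ at an atom of $N$, or $0$ if there is none. Then $\lambda\geq y$ on $[T_{(n-1)},T_{(n)}]$ if $\sigma=1$, and on $[0,T_{(1)}]$ if $\sigma=-1$. So $\ell(\lambda)\leq n\log(1+y)-cy$, with $c>0$ not depending on $\lambda$.

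\subsection{The statistic}

For a level $s>0$, consider the signed measure $\mu_s=N-sR$ and the cumulative sum process $\Psi_s(x)=\mu_s([0,x])$. With $x$ ranging in $[0,\tau]$, define
\begin{equation}
\label{eq:gamma}
\gamma_n(s)=\inf_{\sigma(x-x_0)\geq0}\sigma\big[\Psi_s(x)-\Psi_s(x_0)\big]-\inf_{\sigma(x-x_0)\leq0}\sigma\big[\Psi_s(x)-\Psi_s(x_0)\big].
\end{equation}
Both infima are Lipschitz in $s$. The first is nonincreasing and the second is nondecreasing, so $\gamma_n$ is continuous and nonincreasing.

\begin{lemma}
\label{lem:finite}
For every $\theta>0$,
\begin{equation}
\label{eq:identity}
\log\xi_n(\theta)=\int_0^{\theta}\gamma_n(s)^-\,\frac{\mathrm{d}s}{s}+\int_{\theta}^\infty\gamma_n(s)^+\,\frac{\mathrm{d}s}{s}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\cU$ be the family of sets whose indicators belong to $\cM$. These are the intervals $(x,\tau]$ and $[x,\tau]$ if $\sigma=1$, and the intervals $[0,x)$ and $[0,x]$ if $\sigma=-1$. The family is totally ordered by inclusion. Put
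\[
A(s)=\sup_{U\in\cU,\ x_0\in U}\mu_s(U),\qquad B(s)=\sup_{U\in\cU,\ x_0\notin U}\mu_s(U).
\]
If $\sigma=1$, then $A(s)=\Psi_s(\tau)-\inf_{x\leq x_0}\Psi_s(x)$ and $B(s)=\Psi_s(\tau)-\inf_{x\geq x_0}\Psi_s(x)$. If $\sigma=-1$, then $A(s)=\sup_{x\geq x_0}\Psi_s(x)$ and $B(s)=\sup_{x\leq x_0}\Psi_s(x)$. In both cases, $A-B=\gamma_n$.

Take $0<a<\theta<b$, and for the moment allow only functions $\lambda\in\cM$ with values in $[a,b]$. Since $\lambda-a=\int_a^b1\{\lambda>s\}\dd s$ and $\log(\lambda/a)=\int_a^b1\{\lambda>s\}\dd s/s$, Fubini's theorem gives
\[
\ell(\lambda)-\ell(a)=\int_a^b\mu_s(\{\lambda>s\})\,\frac{\mathrm{d}s}{s}.
\]
The set $\{\lambda>s\}$ belongs to $\cU$, and it contains $x_0$ exactly when $s<\lambda(x_0)$. This proves ``$\leq$'' in
\begin{align}
\sup_\lambda\ell(\lambda)-\ell(a)&=\int_a^b\max\{A(s),B(s)\}\,\frac{\mathrm{d}s}{s},\label{eq:free}\\
\sup_{\lambda(x_0)=\theta}\ell(\lambda)-\ell(a)&=\int_a^\theta A(s)\,\frac{\mathrm{d}s}{s}+\int_\theta^bB(s)\,\frac{\mathrm{d}s}{s}.\label{eq:constrained}
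\end{align}

For equality, we choose optimal sets that are nested. Replacing $U$ by the convex hull of $U\cap\{0,x_0,\tau,T_1,\dots,T_n\}$ does not decrease $\mu_s(U)$ and does not change whether $x_0\in U$. So it suffices to consider these finitely many hulls. Within any fixed nonempty family of them, the largest maximizer $U_s$ of $\mu_s$ is nonincreasing in $s$. For if $s<s'$ and $U_{s'}\supsetneq U_s$, then
\[
\mu_s(U_{s'}\setminus U_s)\geq\mu_{s'}(U_{s'}\setminus U_s)\geq0,
\]
and $U_{s'}$ would be a larger maximizer of $\mu_s$.

For~\eqref{eq:free}, take $U_s$ from the family of all hulls. For~\eqref{eq:constrained}, take it from those that contain $x_0$ when $s<\theta$, and from those that do not when $s\geq\theta$. This choice is also nested, because every set of the first kind contains every set of the second kind. In either case,
\[
\lambda(x)=a+\int_a^b1\{x\in U_s\}\dd s
\]
belongs to $\cM$ and satisfies $\{\lambda>s\}=U_s$ for all but finitely many $s\in(a,b)$. In the second case, $\lambda(x_0)=\theta$. This proves~\eqref{eq:free} and~\eqref{eq:constrained}.

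The difference of their right-hand sides is $\int_a^\theta\gamma_n(s)^-\dd s/s+\int_\theta^b\gamma_n(s)^+\dd s/s$. Now let $a\downarrow0$ and $b\uparrow\infty$. Truncating any $\lambda\in\cM$ to $[a,b]$ preserves monotonicity and the constraint, and the loglikelihood of the truncation tends to $\ell(\lambda)$. Hence the two suprema tend to those in~\eqref{eq:LR}, and~\eqref{eq:identity} follows by monotone convergence.
\end{proof}

\subsection{The limit variable}

Let $\X(t)=\W(t)+t^2$, where $\W$ is a standard two-sided Brownian motion with $\W(0)=0$. Let $\cG$, $\cG^L$ and $\cG^R$ be the greatest convex minorants of $\X$ on $\R$, $(-\infty,0]$ and $[0,\infty)$, with left derivatives $g$, $g^L$ and $g^R$. Let $g^0$ equal $\min(g^L,0)$ on $(-\infty,0)$, zero at the origin, and $\max(g^R,0)$ on $(0,\infty)$. The processes $g$ and $g^0$ are called $g_{1,1}$ and $g_{1,1}^0$ in~\cite{BW,nane}, and
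\begin{equation}
\label{eq:D}
\D=\int_\R\big[g(t)^2-g^0(t)^2\big]\dd t.
\end{equation}

Almost surely, $\X$ is continuous and $\X(t)/|t|\to\infty$ as $|t|\to\infty$. Thus $\X(t)-zt$ attains minimum values $m(z)$, $m^L(z)$ and $m^R(z)$ on the three intervals above, and these are concave in $z\in\R$. The counterpart of $\gamma_n$ is
\[
\Gamma(z)=m^R(z)-m^L(z),
\]
which is again continuous and nonincreasing. For $z>0$ we have $\Gamma(z)\leq\X(1)-z-\min\X$, and for $z<0$ we have $\Gamma(z)\geq\min\X-\X(-1)-z$. Therefore
\begin{equation}
\label{eq:Gammatails}
\Gamma(z)\to\mp\infty\qquad\text{as }z\to\pm\infty.
\end{equation}
For a continuous function $f$ on $\R$, write
\[
J(f)=\int_{-\infty}^0f(z)^-\dd z+\int_0^\infty f(z)^+\dd z.
\]

\begin{lemma}
\label{lem:D}
With probability one, $\D=2J(\Gamma)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:Gammatails}, for large $z$ the function $\X(t)-zt$ attains its global minimum at some $d>0$. The line $zt+m(z)$ lies below $\X$ and touches it at $d$. Since $\cG\leq\cG^R\leq\X$ on $[0,\infty)$, all three agree at $d$. Replacing $\cG$ by $\cG^R$ on $[d,\infty)$ can only increase the right derivative at $d$, so it yields another convex minorant of $\X$. Hence $\cG=\cG^R$ on $[d,\infty)$. Likewise, $\cG=\cG^L$ far to the left. Also, $g(t)\to\pm\infty$ as $t\to\pm\infty$, because $\cG$ lies above a line of every slope. So the monotone functions $g$ and $g^0$ agree outside a bounded interval.

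A function and its greatest convex minorant have the same infimum, also after $zt$ is subtracted from both. Integrating the derivative of a convex function from its minimum onwards, we get, for $z>0$ and all large $u$,
\[
\int_{-\infty}^u(g-z)^+\dd t=\cG(u)-zu-m(z),
\qquad
\int_{-\infty}^u(g^0-z)^+\dd t=\cG^R(u)-zu-m^R(z).
\]
Since $m=\min(m^L,m^R)$, subtraction gives the first of the identities
\begin{align*}
\int_\R\big[(g-z)^+-(g^0-z)^+\big]\dd t&=m^R(z)-m(z)=\Gamma(z)^+,\qquad z>0,\\
\int_\R\big[(g-z)^--(g^0-z)^-\big]\dd t&=m^L(z)-m(z)=\Gamma(z)^-,\qquad z<0.
\end{align*}
The second is the first applied to $t\mapsto\X(-t)$. Now integrate over $z$ and use
\[
y^2=2\int_0^\infty(y-z)^+\dd z+2\int_{-\infty}^0(y-z)^-\dd z.
\]
Fubini's theorem applies, since the integrands in square brackets are bounded and vanish outside a bounded set of pairs $(t,z)$.
\end{proof}

\section{The limit distribution}
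\label{sec:limit}

Suppose from now on that $\lambda_0(x_0)=\theta_0>0$, and that $\lambda_0'(x_0)$ exists and has the sign $\sigma$. Put $\phi=\Phi(x_0)$, and define $r_n,h_n>0$ by
\begin{equation}
\label{eq:scales}
r_n^2=n\theta_0\phi h_n,\qquad r_nh_n|\lambda_0'(x_0)|=2\theta_0.
\end{equation}
Thus $r_n$ and $1/h_n$ are constant multiples of $n^{1/3}$. We rescale time by $x_t=x_0+\sigma h_nt$, with $t$ in $I_n=\{t:0\leq x_t\leq\tau\}$, and we rescale the level by $s=\theta_0\e^{z/r_n}$. With this $s$, set
\[
\X_n(z,t)=\frac{\sigma}{r_n}\big[\Psi_s(x_t)-\Psi_s(x_0)\big],
\qquad
\Gamma_n(z)=\frac{\gamma_n(s)}{r_n}=\inf_{t\geq0}\X_n(z,t)-\inf_{t\leq0}\X_n(z,t),
\]
where the infima are over $t\in I_n$. Since $\mathrm{d}s/s=\mathrm{d}z/r_n$, Lemma~\ref{lem:finite} becomes
\begin{equation}
\label{eq:J}
\log\xi_n(\theta_0)=J(\Gamma_n).
\end{equation}
In view of Lemma~\ref{lem:D}, it remains to pass from $\Gamma_n$ to $\Gamma$.

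\begin{lemma}
\label{lem:conv}
Assume (A1) and (A2). Let $\sigma\lambda_0$ be nondecreasing, with $\lambda_0(x_0)=\theta_0>0$ and $\sigma\lambda_0'(x_0)>0$. Then $\Gamma_n\law\Gamma$ in $C[-k,k]$, for every $k>0$.
\end{lemma}

\begin{proof}
Insert~\eqref{eq:M} into $\Psi_s$, substitute $u=x_v$, and use~\eqref{eq:scales}. This gives
\[
\X_n(z,t)=M_n(t)+Q_n(t)-L_n(z,t)+\epsilon_n(t),
\]
where $|\epsilon_n|\leq1/r_n$ accounts for the mass omitted at $T_{(n)}$, and
\begin{align*}
M_n(t)&=\frac{\sigma}{r_n}\big[M(x_t)-M(x_0)\big],\\
Q_n(t)&=\int_0^t2v\,q_n(x_v)\dd v,
\qquad q_n(x)=\frac{\lambda_0(x)-\theta_0}{\lambda_0'(x_0)(x-x_0)}\cdot\frac{\Phi_n(\beta_0,x)}{\phi},\\
L_n(z,t)&=\int_0^t\frac{r_n}{\phi}\Big[\e^{z/r_n}\Phi_n(\hb,x_v)-\Phi_n(\beta_0,x_v)\Big]\dd v.
\end{align*}
For each of the three terms we find the limit on a fixed interval $|t|\leq K$ and a bound on all of $I_n$. Throughout, $|z|\leq k$.

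\smallskip
\emph{The linear term.} By~\eqref{eq:Phi} and $r_n=o(\sqrt n)$, the integrand of $L_n$ is $z\Phi(x_v)/\phi+o_p(1)$, uniformly in $z$ and $v\in I_n$. Hence $L_n(z,t)\to zt$ in probability, uniformly in $z$ and $|t|\leq K$. Also, $|L_n(z,t)|\leq O_p(1)|t|$, uniformly in $z$ and $t\in I_n$.

\smallskip
\emph{The quadratic term.} The first factor of $q_n$ is nonnegative by monotonicity, and it tends to $1$ as $x\to x_0$. So by~\eqref{eq:Phi}, $Q_n(t)\to t^2$ in probability, uniformly on $|t|\leq K$. Moreover, there is an $\eta\in(0,\tau)$ such that, with probability tending to one, $q_n(x)\geq1/2$ for $0<|x-x_0|\leq\eta$. As $h_n|t|\leq\tau$ on $I_n$, on that event
\[
Q_n(t)\geq\tfrac12\min(|t|,\eta/h_n)^2\geq ct^2\quad\text{for all }t\in I_n,
\qquad c=\frac{\eta^2}{2\tau^2}.
\]

\smallskip
\emph{The martingale term.} For large $n$, the process $u\mapsto r_n^{-1}[M(x_0+h_nu)-M(x_0-h_nK)]$ is a martingale on $[-K,K]$ with jumps of size $1/r_n$. Its predictable variation is
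\[
\frac1{\theta_0\phi}\int_{-K}^u\lambda_0(x_0+h_nv)\,\Phi_n(\beta_0,x_0+h_nv)\dd v,
\]
which tends to $u+K$ in probability. Apply Rebolledo's theorem and subtract the value at $u=0$. Since $t\mapsto\sigma\W(\sigma t)$ has the law of $\W$, we get $M_n\law\W$ on $[-K,K]$.

The density of $H^{uc}$ is bounded near $x_0$, so $\PP(\Delta=1,|T-x_0|\leq y)/y$ is bounded over all $y>0$. Apply Doob's $L_2$ inequality to the increments of $M$ from time $(x_0-h_nK)^+$ onwards. For all $n$ and $K$, it gives
\[
\E\sup_{t\in I_n,\,|t|\leq K}M_n(t)^2\leq\frac{16n}{r_n^2}\,\PP\big(\Delta=1,\ |T-x_0|\leq h_nK\big)\leq C_0K,
\]
with a constant $C_0$. Splitting the range of $|t|$ dyadically, as is usual in cube root asymptotics~\cite{KP}, we obtain
\[
\E\sup_{t\in I_n}\frac{M_n(t)^2}{(1+|t|)^2}\leq\sum_{j\geq0}4^{1-j}C_02^j=8C_0.
\]

\smallskip
\emph{Conclusion.} Let $\Gamma_n^K$ and $\Gamma^K$ be defined like $\Gamma_n$ and $\Gamma$, with the infima restricted to $|t|\leq K$. We have shown that $\X_n(z,t)=M_n(t)+t^2-zt+o_p(1)$ uniformly on this range. Infima are Lipschitz for the supremum norm, so $\Gamma_n^K\law\Gamma^K$ in $C[-k,k]$ for each $K$. Almost surely, $\Gamma^K=\Gamma$ on $[-k,k]$ for all large $K$.

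The three bounds show that, with probability tending to one,
\[
\X_n(z,t)\geq ct^2-S_n(1+|t|)\qquad\text{for all }|z|\leq k\text{ and }t\in I_n,
\]
where $S_n=O_p(1)$. If also $S_n<cK^2/(1+K)$, then $\X_n(z,t)>0=\X_n(z,0)$ for $|t|\geq K$, and so $\Gamma_n^K=\Gamma_n$ on $[-k,k]$. Hence
\[
\lim_{K\to\infty}\liminf_{n\to\infty}\PP\big(\Gamma_n^K=\Gamma_n\text{ on }[-k,k]\big)=1.
\]
The lemma follows by letting first $n$ and then $K$ tend to infinity.
\end{proof}

The next theorem contains Theorems 4.1 and 4.2 of~\cite{nane}, in the numbering of the arXiv version.

\begin{theorem}
\label{thm:main}
Assume (A1) and (A2), and let $x_0\in(0,\tau_H)$. Let $\lambda_0$ be differentiable at $x_0$, and either nondecreasing with $\lambda_0'(x_0)>0$ or nonincreasing with $\lambda_0'(x_0)<0$. If $\lambda_0(x_0)=\theta_0>0$, then the statistic~\eqref{eq:LR} for the corresponding monotone class satisfies
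\[
2\log\xi_n(\theta_0)\law\D,
\]
with $\D$ given by~\eqref{eq:D}.
\end{theorem}

\begin{proof}
Let $J_k$ be defined like $J$, with the integrals restricted to $[-k,k]$. This is a continuous functional on $C[-k,k]$, so $J_k(\Gamma_n)\law J_k(\Gamma)$ by Lemma~\ref{lem:conv}. Also, $J_k(\Gamma)\to J(\Gamma)$ almost surely as $k\to\infty$.

Because $\Gamma_n$ is nonincreasing, $J(\Gamma_n)=J_k(\Gamma_n)$ whenever $\Gamma_n(k)<0<\Gamma_n(-k)$. By Lemma~\ref{lem:conv} and the portmanteau theorem,
\[
\liminf_{n\to\infty}\PP\big(J(\Gamma_n)=J_k(\Gamma_n)\big)\geq\PP\big(\Gamma(k)<0<\Gamma(-k)\big).
\]
By~\eqref{eq:Gammatails}, the right-hand side tends to one as $k\to\infty$. Therefore $J(\Gamma_n)\law J(\Gamma)$, which is the assertion by~\eqref{eq:J} and Lemma~\ref{lem:D}.
\end{proof}

\begin{remark}
In~\cite{nane}, the functions $\lambda_0$, $H^{uc}$ and $\Phi$ are assumed to be continuously differentiable near $x_0$. The proof above needs only the derivative of $\lambda_0$ at $x_0$. It also applies unchanged when $\hb$ is replaced by any estimator with error $o_p(n^{-1/3})$, since $\hb$ enters only through $L_n$.
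\end{remark}

\section{Pointwise confidence intervals}
\label{sec:ci}

Inverting the test gives the confidence set
\[
C_n(q)=\{\theta>0:2\log\xi_n(\theta)\leq q\}.
\]
By Theorem~\ref{thm:main}, it covers $\lambda_0(x_0)$ with probability tending to $\PP(\D\leq q)$, at every continuity point $q$ of the distribution function of $\D$. Simulations of its coverage and length are reported in~\cite{nane}, where the statistic is evaluated on a grid of values of $\theta$.

Lemma~\ref{lem:finite} describes all these tests through one function, because $\gamma_n$ does not depend on $\theta$. Differentiating~\eqref{eq:identity} gives
\[
\frac{\mathrm{d}\log\xi_n(\theta)}{\mathrm{d}\log\theta}=-\gamma_n(\theta).
\]
Thus $\gamma_n$ is the score of the profile likelihood for $\log\lambda_0(x_0)$. Since it is nonincreasing, $\log\xi_n$ is convex in $\log\theta$. Hence $C_n(q)$ is an interval for every sample, and its end points can be located by bisection.

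\appendix
\section{The rate of the regression estimator}

For completeness we verify~\eqref{eq:beta}, by the martingale and concavity argument of Andersen and Gill~\cite{AG}. The estimator $\hb$ maximizes the concave function
\[
K_n(\beta)=\frac1n\sum_{i=1}^n\Delta_i\big[\beta'Z_i-\log\Phi_n(\beta,T_i)\big].
\]
Let $e_n(\beta,u)$ and $v_n(\beta,u)$ be the mean and covariance matrix of the $Z_i$ under weights proportional to $1\{T_i\geq u\}\e^{\beta'Z_i}$, with both set to zero if $u>T_{(n)}$. For $u<\tau$, let $v(\beta,u)$ be the population version of $v_n$, and put $\Sigma=\int v(\beta_0,u)\dd H^{uc}(u)$.

The matrix $\Sigma$ is positive definite. Otherwise, for some $w\neq0$ and $H^{uc}$-almost every $u$, the variable $w'Z$ would be almost surely constant on $\{T\geq u\}$. Then $K_n$ would almost surely be constant along lines parallel to $w$, and $\hb$ would not be well defined.

Write~\eqref{eq:M} as a sum of the orthogonal martingales $M^{(i)}$ of the individual observations. Then $\nabla K_n(\beta_0)=n^{-1}\sum_i\int[Z_i-e_n(\beta_0,u)]\dd M^{(i)}(u)$. A weighted variance is at most the weighted second moment, so
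\begin{align*}
\E|\nabla K_n(\beta_0)|^2
&=\frac1{n^2}\,\E\int_0^\tau\sum_{i=1}^n|Z_i-e_n(\beta_0,u)|^2\,1\{T_i\geq u\}\e^{\beta_0'Z_i}\lambda_0(u)\dd u\\
&\leq\frac{\Lambda_0(\tau)}{n}\,\E\big[|Z|^2\e^{\beta_0'Z}\big].
\end{align*}
Thus $\nabla K_n(\beta_0)=O_p(n^{-1/2})$, by~\eqref{eq:moment}.

For $\tau'<\tau$, we have $-\nabla^2K_n(\beta)\geq n^{-1}\sum_i\Delta_i1\{T_i\leq\tau'\}v_n(\beta,T_i)$. By~\eqref{eq:moment} and the uniform law of large numbers, the right-hand side converges to $\int_0^{\tau'}v(\beta,u)\dd H^{uc}(u)$, uniformly on $|\beta-\beta_0|\leq\rho/2$. This limit is continuous in $\beta$, and it is positive definite at $\beta_0$ when $\tau'$ is close to $\tau$. So there are a constant $c>0$ and a closed ball centered at $\beta_0$ on which, with probability tending to one,
\[
K_n(\beta)-K_n(\beta_0)\leq|\nabla K_n(\beta_0)|\,|\beta-\beta_0|-c|\beta-\beta_0|^2.
\]
With probability tending to one, this bound is negative on the boundary of the ball. Concavity then places $\hb$ inside the ball, and $|\hb-\beta_0|\leq|\nabla K_n(\beta_0)|/c=O_p(n^{-1/2})$.

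\end{document}
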